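\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-Optimal Cascaded Hybrid Vertical Federated Learning without Server Smoothness or Coupling Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded hybrid vertical federated learning (VFL), the clients are trained from function values and the server from gradients. Wang et al.\ proved that the squared gradient norm is $O(d_*/\sqrt T)$ after $T$ asynchronous rounds, where $d_*$ is the largest client dimension. They assume smoothness in all parameters jointly, together with bounded variances, gradients and delays.
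We obtain the rate $\tilde O(1/T)$ without these assumptions. The loss only has to be continuously differentiable, bounded below, and $L_m$-smooth on each sample in the parameters of each client $m$ separately. With $n$ samples, client dimensions $d_m$, activation probabilities $p_m$ and initial gap $\Delta$, our method finds an $\eps$-stationary point in
\[
\tilde O\Big(\frac{\Delta}{\eps^2}\sum_m\frac{L_m(n+d_m\sqrt n)}{p_m}+\sum_m\frac{nd_m}{p_m}\Big)
\]
rounds. Each round carries at most one embedding up and one bit down. The dimension and curvature of the server block do not enter the bound, and neither does the coupling between parties. We also prove a black-box lower bound which, for small $\eps$, matches up to logarithms and a factor equal to the number of clients.
\end{abstract}

\section{Introduction}

In VFL, several clients hold different features of the same samples. Each client maps its features to an embedding, and a server that owns the labels turns the embeddings into a prediction \cite{vafl}. First-order optimization (FOO) trains such a model by passing derivatives back to the clients. Zeroth-order optimization (ZOO) needs only forward passes, but slows down as the dimension grows \cite{zoovfl}.

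Wang et al.\ \cite{source} combined ZOO on the clients with FOO on the server. If client $m$ is activated with probability $p_m$ in each round, their main theorem bounds the average squared gradient norm by
\begin{equation}\label{eq:source}
O\Big(\frac{p_*\Delta}{\eta T}+\eta p_*L_*d_*\sigma_*^2+\eta^2p_*\tau^2L_*^2d_*G_*^2\Big)
\end{equation}
plus smoothing errors. Here $\eta$ is the step size, $p_*=\max_m1/p_m$, and $L_*,\sigma_*,G_*,\tau$ bound the joint smoothness, noise, gradients and delays. For any $\eta$, the first two terms are $O(\eps^2)$ only if $T=\Omega(p_*^2d_*\sigma_*^2L_*\Delta/\eps^4)$.

The attraction of \eqref{eq:source} is that the server dimension $d_0$ is absent. The server still enters through $L_*$ and $\sigma_*$, which cover its curvature, its noise, and the speed at which its updates change the clients' gradients. Variance reduction could improve the exponent of $\eps$, but it normally relies on the last of these quantities, because it reuses gradient information collected before the server moved. This leads to our question: \textit{can ZOO clients reach the variance-reduced rate when nothing limits how the server and the other clients change their gradients?}

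We show that they can. A stored loss value becomes outdated when another party moves, whereas a stored embedding stays exact. The server can therefore \emph{replay} a client's old perturbed embeddings through its current model. That model depends on the old perturbations, so the replayed estimate is biased. Most of our analysis goes into controlling this bias.

Our contributions are the following.
\begin{itemize}
\item We give a cascaded hybrid method for the activation model of \cite{source}, with at most one embedding and one reply bit per round.
\item We prove an $\tilde O(\eps^{-2})$ round complexity, and an $\tilde O(1/T)$ rate, whose only smoothness constants are those of the clients in their own parameters (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rate}).
\item We prove that each client's term $L_m\Delta(n+d_m\sqrt n)/(p_m\eps^2)$ is necessary for randomized black-box methods, in every client dimension (Theorem~\ref{thm:lower}).
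\end{itemize}

\textbf{Justification of the Weaker Assumption:}
Joint smoothness fails for very small split models. Take one linear client and a server with one bounded weight, so that
$f_i=\frac12(\tanh(w_0)\ip{w_1}{x_i}-y_i)^2$.
The client block is smooth with $L_1=\max_i\norm{x_i}^2$. The second derivative in $w_0$ and the mixed derivative are unbounded, so $L_*=\infty$. Our theorem applies to this model.

\section{Related Work}

\textbf{Zeroth-Order and Hybrid Training.}
The asynchronous protocol with a table of embeddings comes from \cite{vafl}, and ZOO was brought to it in \cite{zoovfl,source}. Perturbing the embedding instead of the parameters replaces $d_*$ by the embedding dimension, at the cost of client backpropagation \cite{czofo}. For synchronous split learning, HOSL \cite{hosl} and HO-SFL \cite{hosfl} achieve $O(\sqrt{d/(QT)})$ with client dimension $d$ and $Q$ perturbations per step. These nonconvex rates are all of order $T^{-1/2}$, and all assume joint smoothness.

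\textbf{Variance Reduction.}
Our estimator sums gradient differences along the path, as in SARAH \cite{sarah} and SPIDER \cite{spider}. Centralized ZOO versions use $O(dn+d\sqrt nL\Delta/\eps^2)$ function values \cite{spider,ji}, where $d$ and $L$ refer to the whole model. The block method of \cite{cai} requires each partial gradient to be Lipschitz in all variables. For convex problems with exact gradients, the smoothness of one exactly minimized block can be dropped \cite{arbcd}. We know of no earlier result that retains the factor $d\sqrt n$ with no coupling constant.

\textbf{Adaptive Data Analysis.}
Reusing random probes on a function that depends on them is a form of adaptive data analysis. We use the description-length argument of \cite{dwork,ladder}. The closest work in technique is by Gribelyuk et al.\ \cite{ada}, who answer $k$ adaptive statistical queries to accuracy $\alpha$ from $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. They use a hierarchy of reweighted sample blocks in which corrections become rarer toward the top, and they analyze it through differential privacy. Our estimator has the same architecture, for which we claim no novelty. Our version works with Gaussian finite differences, takes its corrections from full-batch directional tests, and has a direct proof that uses no privacy argument.

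\textbf{Lower Bounds.}
Chains with hidden directions are the standard tool for nonconvex lower bounds \cite{carmon}. Xia and Yuan \cite{xia} attach an estimation task to each link through a gate, and obtain ZOO lower bounds in high dimension. Peng et al.\ \cite{peng} prove a first-order bound $\Omega(n+\sqrt nL\Delta/\eps^2)$ for individually smooth sums. We also use a gated chain. We place it in the server block, which removes any condition on the client dimension.

\section{Method}

\subsection{Problem Definition}
There are $M$ clients and $n$ samples. Client $m$ has features $x_{i,m}$ and parameters $w_m\in\R^{d_m}$. The server has labels $y_i$ and parameters $w_0\in\R^{d_0}$. With $w=(w_0,\dots,w_M)$, the objective is
\begin{equation}\label{eq:problem}
f(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad
f_i(w)=\mathcal L\big(F_0(w_0,c_{i,1},\dots,c_{i,M}),y_i\big),\qquad c_{i,m}=F_m(w_m;x_{i,m}).
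\end{equation}
Regularizers fit this form if each party appends its regularizer value to its output. We write $\nabla_m$ for the gradient in $w_m$, and call $w$ \emph{$\eps$-stationary} if $\norm{\nabla f(w)}\le\eps$.

Client $m$ \emph{uploads $(i,z)$} by sending the embedding $F_m(z;x_{i,m})$. The server starts with the table of embeddings at the initial point $w^0$. Building this table would cost each client $n$ further uploads.

\subsection{Cascaded Hybrid Optimization with Replay}
Fix $\eps>0$ and $\delta\in(0,1)$, and let $\Delta,L_m,p_m$ be as in Section~\ref{sec:assumptions}. Define
\begin{equation}\label{eq:Lambda}
\rho_m=\frac{n+d_m\sqrt n}{p_m},\qquad \Lambda=\sum_{m=1}^ML_m\rho_m .
\end{equation}
The parameters of the method are
\begin{gather*}
H=\lfloor\log_2n\rfloor+2,\quad K=\big\lceil\sqrt{n/H^3}\,\big\rceil,\quad \beta=\frac1{4H},\quad\gamma=\frac{\beta}{8K},\quad
S=\Big\lfloor\frac{192\Lambda\Delta}{\eps^2}\Big\rfloor+1,\quad \iota=\ln\frac{8MS^2H^2}{\delta},\\
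\alpha_m^2=\frac{\eps^2L_m\rho_m}{48\Lambda},\qquad D_m=3d_m+\iota,\qquad N_m=n\Big\lceil\frac{2^{16}H^2KD_m}{n}\Big\rceil .
\end{gather*}

\subsubsection{Client Update with ZOO}
Fix a client $m$ and drop its index from $d,L,\alpha,D,N$. Let $\varphi_i(z)$ be $f_i$ with $w_m=z$ and all other blocks at their \emph{current} values. The function $\varphi_i$ changes during training. Once $(i,z)$ has been uploaded, however, the server can evaluate the current $\varphi_i(z)$ at any later time without communication. Put
\[
\hat\partial_u\varphi_i(z)=\frac{\varphi_i(z+\mu(u)u)-\varphi_i(z)}{\mu(u)},\qquad
\mu(u)=\frac{\gamma\alpha}{L\sqrt d\,(1+\norm u)^3}.
\]

\textbf{Epochs.} The client works in epochs, each with at most $K$ moves. Let $z_0,\dots,z_k=w_m$ be its positions so far in the current epoch. It opens the epoch by uploading $(i,z_0+\mu(e_l)e_l)$ for all samples $i$ and coordinate vectors $e_l$. From these $nd$ embeddings the server can compute
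\[
\hat g^0=\frac1n\sum_{i=1}^n\sum_{l=1}^d\hat\partial_{e_l}\varphi_i(z_0)\,e_l .
\]

\textbf{Levels.} An epoch has $H$ levels, each with $KN$ \emph{probes}. A level assigns $N/n$ probes to every pair $(k',i)\in[K]\times[n]$. Probe $j$ has a direction $u_j\sim\mathcal N(0,I_d)$ and a \emph{decoder} $b_j\in\R^d$, initially equal to $u_j$. The directions are independent across probes, levels, epochs and clients. They are shared randomness between the client and the server.

After its $k'$-th move, the client uploads $(i,z_{k'})$ for every $i$. For every probe $j$ assigned to $(k',i)$, it also uploads $(i,z_{k'}+\mu(u_j)u_j)$ and $(i,z_{k'-1}+\mu(u_j)u_j)$. This makes $n+2HN$ uploads per move. The \emph{reading} of that probe is
\[
s_j=\frac{\hat\partial_{u_j}\varphi_i(z_{k'})-\hat\partial_{u_j}\varphi_i(z_{k'-1})}{\alpha}\quad\text{if }k'\le k,\qquad s_j=0\quad\text{if }k'>k .
\]
Level $\ell\in[H]$ estimates $\nabla_mf(w)$ by
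\begin{equation}\label{eq:estimator}
\hat g^\ell=\hat g^0+\frac\alpha N\sum_{j\text{ in level }\ell}s_jb_j .
\end{equation}
In every iteration, the server recomputes $\hat g^0$ and all readings with the current $\varphi_i$. When level $\ell$ is found to overestimate the gradient in a direction $v$, the server applies a perceptron-type update:
\[
\textsc{Correct}(\ell,v):\qquad b_j\leftarrow b_j-\gamma s_jv\quad\text{for every probe $j$ of level $\ell$}.
\]

\textbf{Proposals.} Step directions are taken from the symmetric codebook
\[
\V=\{v\in(2\sqrt d)^{-1}\mathbb Z^d:\norm v\le1\}.
\]
Let $\theta_\ell=(1+4\beta\ell)\alpha$ for $0\le\ell\le H$, so that $\theta_0=\alpha$ and $\theta_H=2\alpha$. Level $\ell$ is \emph{silent} if $\max_{v\in\V}\ip v{\hat g^\ell}\le\theta_\ell$. Otherwise its \emph{direction} is the maximizer, with ties broken by a fixed rule. A proposed direction $v$ is tested with $n$ uploads, which give the \emph{audit}
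\[
A=\frac1n\sum_{i=1}^n\hat\partial_v\varphi_i(w_m).
\]

\subsubsection{Server Update with FOO}
With the table fixed, the server repeats $w_0\leftarrow w_0-\eta\nabla_0f(w)$ until $\norm{\nabla_0f(w)}\le\eps/2$. Each step uses the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ that lowers $f$ by at least $\frac\eta2\norm{\nabla_0f(w)}^2$. This needs no communication.

\subsection{Asynchronous Updates}
As in \cite{source}, one client is activated in each \emph{round}, and the method has no control over which. At any time the server awaits one client. If that client is activated, it makes its next upload or receives its next bit. Otherwise the round is idle. Our bounds count all rounds, including the idle ones.

\subsection{Algorithm}
Algorithm~\ref{alg} puts these parts together. One \emph{iteration} of its loop spans many rounds. The activation order determines how many, but has no effect on the iterates.

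\begin{algorithm}[ht]
\caption{Cascaded Hybrid VFL with Replay}\label{alg}
\begin{algorithmic}[1]
\FOR{$\nu=1,\dots,S$}
\STATE Run the server update. Then each client without an open epoch opens one, in turn.
\STATE \textbf{Inspection:} compute \eqref{eq:estimator} for all clients and levels. If all are silent, \textbf{return} $w$.
\STATE \textbf{Proposal:} take the first client $m$ with a non-silent level, its lowest such level $\ell$, and that level's direction $v$.
\STATE Send $v$ to client $m$, obtain the audit $A$, and send the outcome of the following test.
\IF{$A<\theta_\ell-2\beta\alpha_m$}
\STATE \textbf{Reject:} $\textsc{Correct}(\ell,v)$.
\ELSE
\STATE \textbf{Accept:} if $\ell>1$, $\textsc{Correct}(\ell-1,-v)$.
\STATE Client $m$ moves to $w_m-(\alpha_m/L_m)v$ and makes the uploads for this move.
\ENDIF
\STATE Close the epoch of client $m$ if it now contains $K$ proposals.
\ENDFOR
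\STATE \textbf{return} the point produced by the latest server update.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Theoretical Difficulty}
If the $\varphi_i$ were independent of the probes, one uncorrected level would suffice. Here the other parties react to every move, and their reaction can change $\varphi_i$ arbitrarily. A union bound over server parameters would bring back $d_0$. A union bound over all client paths has $e^{O(dK)}$ terms and would call for $N\approx dK^2$. Balanced against the opening cost $nd$ of an epoch, this gives only $dn^{2/3}$ uploads per move.

We instead allow a level to be wrong, and show that it is wrong only a small fraction of the time. Each proposal reveals $O(D)$ bits about the probes, while $q$ corrections along a fixed history have probability at most $e^{-4qD}$. It follows that each level proposes geometrically less often than the levels below it, in a cumulative sense. The top level never proposes, so it remains accurate and certifies the output. All of this needs only $N=\tilde O(n+dK)$.

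\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:gap}
\textbf{Finite Gap:} $f(w^0)-\inf f\le\Delta$ for some $0<\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{as:smooth}
\textbf{Own-Block Smoothness of the Clients:} Each $f_i$ is continuously differentiable. For each $m\in[M]$ there is $L_m>0$ such that
\[
\norm{\nabla_mf_i(w)-\nabla_mf_i(w')}\le L_m\norm{w_m-w_m'}
\]
for all $i$ and all $w,w'$ that differ \emph{only} in block $m$.
\end{assumption}

\begin{assumption}\label{as:act}
\textbf{Client Activation:} In each round, conditionally on the past, client $m$ is activated with probability at least $p_m>0$. We write $p_*=\max_m1/p_m$.
\end{assumption}

All three follow from the assumptions of \cite{source}.

\subsection{Theorems}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:gap}--\ref{as:act}, with probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\eps$-stationary point of \eqref{eq:problem} within
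\[
O\bigg(\kappa\,\frac{\Delta}{\eps^2}\sum_{m=1}^M\frac{L_m(n+d_m\sqrt n)}{p_m}+\sum_{m=1}^M\frac{nd_m}{p_m}+p_*\ln\frac2\delta\bigg)
\]
rounds. Here $\kappa=H^{3/2}(1+\iota/\sqrt n)$ is a polylogarithmic factor, and the implied constant is absolute.
\end{theorem}

\begin{remark}
No assumption is made on the server's second derivatives or on the mixed derivatives between parties. They may be unbounded or fail to exist. Whenever $\iota\le\sqrt n$, we have $\kappa=O(\log^{3/2}(2n))$.
\end{remark}

\begin{corollary}\label{cor:rate}
There is an absolute constant $C$ such that the following holds under the same assumptions. If $T\ge C(\sum_mnd_m/p_m+p_*\ln T)$, then Algorithm~\ref{alg}, with suitable $\eps,\delta$ and stopped after at most $T$ rounds, yields a point $\hat w$ with
\[
\E\norm{\nabla f(\hat w)}^2=O\bigg(\log^{3/2}(2n)\Big(1+\frac{\ln T}{\sqrt n}\Big)\frac{\Lambda\Delta}{T}\bigg).
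\]
\end{corollary}

\begin{remark}
Under the assumptions of \cite{source}, $\Lambda\le Mp_*L_*(n+d_*\sqrt n)$, so the rate improves from $T^{-1/2}$ to $\tilde O(T^{-1})$. The sample size is also present in \eqref{eq:source}. The table there has $nM$ entries and one is refreshed per round, so $\tau\ge nM$ in any run longer than $nM$ rounds.
\end{remark}

For the lower bound, a \emph{black-box method with budget $B$} is a randomized procedure of the following kind. In each round, the active client uploads at most two pairs $(i,z)$ of its choice. The server may query the value and the $w_0$-gradient of $f_i(w_0,z_1,\dots,z_M)$, for any $w_0$ and any $z_m$ that are initial or have been uploaded for sample $i$. It makes at most $B$ queries in total. The answers are the only information about the instance, and all parties may share them freely. This model covers the algorithm of \cite{source} and allows replay.

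\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix $n$, $M$, $(d_m,L_m,p_m)_{m\in[M]}$, $\Delta$, $\eps$ and any finite $B$, and let the activations be independent with probabilities $p_m$. Let $m$ be a client with $L_m\Delta/\eps^2\ge C\sqrt n$. Then there are a dimension $d_0$ and a distribution over instances satisfying Assumptions~\ref{as:gap} and~\ref{as:smooth} on which every black-box method with budget $B$ and
\[
T\le c\,\frac{\Delta}{\eps^2}\cdot\frac{L_m(n+d_m\sqrt n)}{p_m}
\]
rounds outputs an $\eps$-stationary point with probability at most $3/8$.
\end{theorem}

\begin{remark}
If all clients satisfy the condition of Theorem~\ref{thm:lower} and $\delta$ is constant, the first term of Theorem~\ref{thm:upper} dominates. The two bounds then differ by a factor $O(M\kappa)$. For a fixed number of clients, the round complexity is thus $\tilde\Theta(\Lambda\Delta/\eps^2)$.
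\end{remark}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{Limitations and Discussions}

Our guarantees concern a new algorithm, which saves rounds by spending server resources. The server stores $O(nd_m+KHN_m)$ embeddings for client $m$ and replays them in every iteration. Its number of gradient steps is finite but has no uniform bound under our assumptions. If $f$ is $L_0$-smooth in $w_0$, that number is $O((1+L_0)\Delta/\eps^2)$. The constants $L_m$ still reflect how the server's loss responds to an embedding.

The method serves one client at a time, follows a sample schedule, and assumes exact arithmetic. Its constants are large, and we report no experiments. Because of the start-up cost $nd_m/p_m$, stochastic gradient methods can be preferable at low accuracy. For jointly smooth problems with a small, well-conditioned server, we claim no gain over centralized variance reduction. Closing the factor $M$ between our two bounds remains open.

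The information flow also differs from \cite{source}. Clients never receive a loss value, but the server knows their perturbations and steps. We make no privacy claim.

\section{Conclusions}

Cascaded hybrid VFL can converge at the rate $\tilde O(1/T)$ when each client is smooth only in its own parameters. Replay removes the need for server smoothness and for coupling constants, and a hierarchy of corrected estimators handles the resulting bias at a logarithmic cost. For a fixed number of clients, the round complexity is optimal among black-box methods up to logarithms.

\appendices

\section{Convergence Analysis}\label{app:upper}

\subsection{Notation}
Fix a client and an inspection, and let $g=\nabla_mf(w)$. For a probe $j$ assigned to $(k',i)$, put
\[
a_j=\frac{\nabla\varphi_i(z_{k'})-\nabla\varphi_i(z_{k'-1})}{\alpha}\quad\text{if }k'\le k,\qquad a_j=0\quad\text{if }k'>k .
\]
Both gradients use the current values of the other blocks, and moves have length at most $\alpha/L$. Hence $\norm{a_j}\le1$. Telescoping over the probes of any one level gives
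\begin{equation}\label{eq:telescope}
g=\frac1n\sum_i\nabla\varphi_i(z_0)+\frac\alpha N\sum_ja_j .
\end{equation}
By Assumption~\ref{as:smooth},
\[
|\hat\partial_u\varphi_i(z)-\ip{\nabla\varphi_i(z)}u|\le\frac{L\mu(u)\norm u^2}2\le\frac{\gamma\alpha}{2\sqrt d\,(1+\norm u)} .
\]
Therefore, on every run,
\begin{equation}\label{eq:fd}
\Big\lVert\hat g^0-\frac1n\sum_i\nabla\varphi_i(z_0)\Big\rVert\le\gamma\alpha,\qquad
|s_j-\ip{a_j}{u_j}|\le\frac{\gamma}{1+\norm{u_j}},\qquad
|A-\ip gv|\le\beta\alpha .
\end{equation}
We will often use $\gamma K=\beta/8\le1/64$. For matrices, $\norm\cdot$ is the operator norm and $\norm\cdot_F$ is the Frobenius norm.

\subsection{Lemmas}

\begin{lemma}[Codebook]\label{lem:code}
Each $v\in\V$ can be encoded in $4d$ bits, so $|\V|\le16^d$. Moreover, $\max_{v\in\V}\ip vg\ge\norm g/2$ for every $g\in\R^d$.
\end{lemma}
\begin{proof}
The integer vector $2\sqrt d\,v$ has $\ell_1$-norm at most $2d$. Write each coordinate in unary, with a sign bit and a terminating bit, and pad to length $4d$. For $g\ne0$, rounding the coordinates of $g/\norm g$ toward zero gives a point of $\V$ within distance $1/2$ of $g/\norm g$.
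\end{proof}

\begin{lemma}[Server Update]\label{lem:server}
The server update terminates and does not increase $f$.
\end{lemma}
\begin{proof}
Each line search ends by differentiability, and each step lowers $f$ by at least $\eps/4$ times its length. Suppose there are infinitely many steps. Their lengths are then summable, so $\eta\to0$ and the iterates converge to a point with $\norm{\nabla_0f}\ge\eps/2$. By continuity of $\nabla_0f$, there is $\bar\eta>0$ such that every $\eta\le\bar\eta$ passes the test near that point. This contradicts $\eta\to0$.
\end{proof}

\begin{lemma}[Audit]\label{lem:audit}
An accepted proposal lowers $f$ by at least $\alpha^2/(2L)$. Whenever $\textsc{Correct}(\ell',v')$ is called, $\ip{v'}{\hat g^{\ell'}-g}\ge\beta\alpha$ at the inspection of that iteration.
\end{lemma}
\begin{proof}
Let level $\ell$ propose $v$. On rejection, \eqref{eq:fd} gives $\ip gv<\theta_\ell-\beta\alpha$, while $\ip{\hat g^\ell}v>\theta_\ell$.

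On acceptance, $\ip gv\ge\theta_\ell-3\beta\alpha=\theta_{\ell-1}+\beta\alpha\ge\alpha$. By smoothness in block $m$, $f$ drops by at least $\alpha^2/L-\alpha^2/(2L)$. If $\ell>1$, level $\ell-1$ is silent, so $\ip{\hat g^{\ell-1}}v\le\theta_{\ell-1}$. Hence $\ip{-v}{\hat g^{\ell-1}-g}\ge\beta\alpha$.
\end{proof}

The next two lemmas concern one level of one epoch. Let $1\le q\le K$. For vectors $v_r$ and $a_{rj}$ of norm at most one ($r\in[q]$, $j\in[KN]$), define
\[
B_j=\sum_rv_ra_{rj}^\top,\qquad C_j=\sum_ra_{rj}a_{rj}^\top,
\]
\begin{equation}\label{eq:Z}
Z=\sum_j\Big(u_j^\top B_ju_j-\tr B_j-\frac\gamma4\norm{B_ju_j}^2+\gamma\,u_j^\top C_ju_j\Big).
\end{equation}
The first lemma is deterministic. It shows that repeated errors force $Z$ to be large.

\begin{lemma}[Repeated Errors]\label{lem:errors}
Let $\nu_1<\dots<\nu_q$ be iterations of the epoch, and let $v_1,\dots,v_q\in\V$. Suppose that for every $r$:
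\begin{enumerate}
\item the corrections of level $\ell$ before iteration $\nu_r$ are exactly those with $v_1,\dots,v_{r-1}$, made in iterations $\nu_1,\dots,\nu_{r-1}$;
\item $\ip{v_r}{\hat g^\ell-g}\ge\beta\alpha$ at the inspection of iteration $\nu_r$.
\end{enumerate}
Let $a_{rj}$ be the value of $a_j$ at that inspection. Then $Z\ge qN\beta/2$.
\end{lemma}
\begin{proof}
Let $s_{rj}$ be the readings in iteration $\nu_r$. The decoders at that time are $b_{rj}=u_j-\gamma\sum_{r'<r}s_{r'j}v_{r'}$. By \eqref{eq:estimator}, \eqref{eq:telescope} and \eqref{eq:fd},
\[
\sum_j\big(s_{rj}\ip{v_r}{b_{rj}}-\ip{v_r}{a_{rj}}\big)\ge N(\beta-\gamma).
\]
Sum over $r$, and apply $2\sum_{r'<r}\ip{\xi_{r'}}{\xi_r}=\norm{\sum_r\xi_r}^2-\sum_r\norm{\xi_r}^2$ with $\xi_r=s_{rj}v_r$. This gives
\begin{equation}\label{eq:perceptron}
\sum_{r,j}\big(s_{rj}\ip{v_r}{u_j}-\ip{v_r}{a_{rj}}\big)-\frac\gamma2\sum_j\Big\lVert\sum_rs_{rj}v_r\Big\rVert^2+\frac\gamma2\sum_{r,j}s_{rj}^2\ge qN(\beta-\gamma).
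\end{equation}
For each $j$, the middle inequality of \eqref{eq:fd} yields
\begin{align*}
\sum_rs_{rj}\ip{v_r}{u_j}&\le u_j^\top B_ju_j+q\gamma,\\
\Big\lVert\sum_rs_{rj}v_r\Big\rVert^2&\ge\tfrac12\norm{B_ju_j}^2-q^2\gamma^2,\\
\sum_rs_{rj}^2&\le2u_j^\top C_ju_j+2q\gamma^2 .
\end{align*}
So the left side of \eqref{eq:perceptron} is at most $Z+KN(q\gamma+q^2\gamma^3/2+q\gamma^3)\le Z+3qKN\gamma$. Hence $Z\ge qN(\beta-4K\gamma)=qN\beta/2$.
\end{proof}

\begin{lemma}[Tail Bound]\label{lem:tail}
If the $v_r$ and $a_{rj}$ are fixed and the $u_j$ are independent standard Gaussian vectors, then $\PP(Z\ge qN\beta/2)\le e^{-4qD}$.
\end{lemma}
\begin{proof}
Stack the $u_j$ into one vector $u$. Let $B$ and $C$ be block diagonal with blocks $B_j$ and $C_j$. Then $\norm B\le q$, $0\preceq C\preceq qI$ and $\tr C\le qKN$. Set
\[
\lambda=\frac\gamma{32},\qquad Q=\lambda\Big(\frac{B+B^\top}2-\frac\gamma4B^\top B+\gamma C\Big),
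\]
so that $\lambda Z=u^\top Qu-\lambda\tr B$. Since $\gamma q\le1/64$, we have $\norm Q\le2\lambda q\le1/4$ and
\[
\norm Q_F^2\le\lambda^2\big((1+\gamma q/4)\norm B_F+\gamma\norm C_F\big)^2\le\lambda^2\big(4\norm B_F^2+2\gamma^2q\tr C\big).
\]
Therefore
\begin{align*}
\ln\E e^{\lambda Z}&=-\tfrac12\ln\det(I-2Q)-\lambda\tr B\\
&\overset{1)}{\le}\tr Q-\lambda\tr B+2\norm Q_F^2\\
&\le\Big(8\lambda^2-\frac{\lambda\gamma}4\Big)\norm B_F^2+\lambda\gamma(1+4\lambda\gamma q)\tr C\\
&\overset{2)}{\le}2\lambda\gamma qKN=\frac{\lambda qN\beta}4,
\end{align*}
where 1) uses $-\frac12\ln(1-2x)\le x+2x^2$ for $|x|\le1/4$, and 2) uses $8\lambda^2=\lambda\gamma/4$. By Markov's inequality, the probability is at most
\[
\exp\Big(-\frac{\lambda qN\beta}4\Big)=\exp\Big(-\frac{qN}{2^{14}H^2K}\Big)\le e^{-4qD}.\qedhere
\]
\end{proof}

\subsection{Bound the number of corrections}
Consider an epoch at the end of some iteration. Let $q_\ell$ be the number of corrections of level $\ell$ so far in this epoch. Let $P_\ell$ be the number of proposals made so far in this epoch by levels $\ell,\dots,H$ together.

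\begin{lemma}\label{lem:good}
There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which every epoch of every client has the following properties.
\begin{enumerate}
\item[(a)] At the end of each iteration, $q_\ell\le P_\ell/4$ for all $\ell$.
\item[(b)] At each inspection before which level $H$ has made no proposal in the epoch, $\ip v{\hat g^H-g}<\beta\alpha$ for all $v\in\V$.
\end{enumerate}
\end{lemma}
\begin{proof}
A client has at most $S$ epochs. Draw the directions of all possible epochs in advance. Fix a client $m$, an epoch number and a level $\ell$. Condition on all directions except those of levels $\ell,\dots,H$ of this epoch. Put $\delta'=\delta/(8MSH)$, and note that $SH\,16^de^{-D}\le\delta'$.

A \emph{record} of length $P\le K$ is a list of $P$ triples $(\nu,\ell',v)\in[S]\times\{\ell,\dots,H\}\times\V$ with increasing $\nu$. There are at most $(SH\,16^d)^P$ records of length $P$. The \emph{true record} lists the iteration, level and direction of each proposal that levels $\ell,\dots,H$ make in this epoch.

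Each record defines a simulated run in which these levels are never evaluated. In iteration $\nu$ they are all declared silent, except that an entry $(\nu,\ell',v)$ declares level $\ell'$ non-silent with direction $v$. Everything else follows Algorithm~\ref{alg}. Server updates, audits, moves and the remaining levels do not use the unconditioned directions. The simulated run is therefore deterministic. Discard the record unless each of its entries becomes a proposal of this epoch in the simulation.

If the true record begins with a given record, then the true and simulated runs agree through the iteration of its last entry. This follows by induction over the iterations, because the omitted levels affect the rest of the run only by making a proposal.

(a) Fix a record of length $P\ge1$. A correction of level $\ell$ follows a proposal of level $\ell$ or $\ell+1$, so it occurs at an entry of the record. The simulation thus fixes the number $q\le P$ of these corrections, their directions $v_r$, and the vectors $a_{rj}$. Suppose that $q>P/4$ and that the true record begins with this record. Lemmas~\ref{lem:audit} and~\ref{lem:errors} then give $Z\ge qN\beta/2$ for these fixed vectors. By Lemma~\ref{lem:tail}, the latter event has probability at most $e^{-4qD}\le e^{-PD}$. Any violation of (a) at level $\ell$ is witnessed by such a prefix of the true record. Summing over records bounds its probability by $\sum_{P\ge1}(\delta')^P\le2\delta'$.

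(b) Take $\ell=H$ and the empty record. Until level $H$ first proposes, it has no corrections and the true run agrees with this simulation. For each pair $(\nu,v)$, Lemmas~\ref{lem:errors} and~\ref{lem:tail} with $q=1$ bound the probability of a violation by $e^{-4D}$. The sum over pairs is at most $S\,16^de^{-4D}\le\delta'$.

A union bound over clients, epochs and levels gives a failure probability of at most $MS(2H+1)\delta'\le\delta/2$.
\end{proof}

\begin{lemma}\label{lem:halving}
On $\mathcal G$, level $H$ never proposes. Moreover, at the end of each iteration, at least half of each client's proposals have been accepted.
\end{lemma}
\begin{proof}
Fix an epoch and the end of an iteration. Each proposal of a level above $\ell$ causes one correction at a level at least $\ell$. So
\[
P_{\ell+1}\le\sum_{\ell'\ge\ell}q_{\ell'}\le\frac14\sum_{\ell'\ge\ell}P_{\ell'} .
\]
We prove $P_{\ell+1}\le P_\ell/2$ by downward induction, starting from $P_{H+1}=0$. If the claim holds above $\ell$, then $\sum_{\ell'>\ell}P_{\ell'}\le2P_{\ell+1}$. Hence $4P_{\ell+1}\le P_\ell+2P_{\ell+1}$, which is the claim at $\ell$.

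Thus $P_H\le K/2^{H-1}<1$, because $K\le n<2^{H-1}$. Each rejection causes a correction, so the epoch has at most $\frac14\sum_\ell P_\ell\le P_1/2$ rejections. Summing over epochs finishes the proof.
\end{proof}

\subsection{Bound the gradient}
Work on $\mathcal G$, and let $R_m$ be the total number of proposals for client $m$. An accepted one lowers $f$ by at least $\alpha_m^2/(2L_m)=\eps^2\rho_m/(96\Lambda)$, and no operation increases $f$. By Lemma~\ref{lem:halving},
\begin{equation}\label{eq:proposals}
\sum_m\rho_mR_m\le\frac{192\Lambda\Delta}{\eps^2}.
\end{equation}
Since $\rho_m\ge1$, there are fewer than $S$ proposals. The algorithm therefore returns at an inspection in which every level is silent.

At that inspection, Lemma~\ref{lem:good}(b) applies to every client. As $\V$ is symmetric, $\ip v{\nabla_mf}\le\theta_H+\beta\alpha_m\le3\alpha_m$ for all $v\in\V$. Lemma~\ref{lem:code} gives $\norm{\nabla_mf}\le6\alpha_m$. No block has moved since the server update, so
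\[
\norm{\nabla f}^2\le\frac{\eps^2}4+36\sum_m\alpha_m^2=\frac{\eps^2}4+\frac{36\eps^2}{48}=\eps^2 .
\]

\subsection{Bound the number of rounds}
A proposal needs at most $4d_m+1$ bits and $2n+2HN_m$ uploads. Client $m$ opens at most $1+R_m/K$ epochs. The number $U_m$ of its non-idle activations therefore satisfies
\[
U_m\le nd_m+R_m\Big(4d_m+1+2n+2HN_m+\frac{nd_m}K\Big).
\]
We have $nd_m/K\le H^{3/2}d_m\sqrt n$ and $H^3K\le H^{3/2}\sqrt n+H^3=O(H^{3/2}\sqrt n)$. Hence
\[
HN_m\le Hn+2^{16}H^3KD_m=O\big(\kappa(n+d_m\sqrt n)\big).
\]
By \eqref{eq:proposals}, there is a deterministic $W$ such that, on $\mathcal G$,
\[
\sum_m\frac{U_m}{p_m}\le W=\sum_m\frac{nd_m}{p_m}+O\Big(\frac{\kappa\Lambda\Delta}{\eps^2}\Big).
\]

Let $X_t=1/p_m$ if client $m$ is both awaited and activated in round $t$, and let $X_t=0$ in an idle round. After termination put $X_t=1$. Then $0\le X_t\le p_*$, and $\E[X_t\mid\text{past}]\ge1$ by Assumption~\ref{as:act}. Since $e^{-x}\le1-x/2$ on $[0,1]$,
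\[
\PP\Big(\sum_{t=1}^TX_t\le W\Big)\le e^{W/p_*}\,\E\exp\Big(-\frac1{p_*}\sum_{t=1}^TX_t\Big)\le\exp\Big(\frac{2W-T}{2p_*}\Big).
\]
This is at most $\delta/2$ when $T\ge2W+2p_*\ln(2/\delta)$. On $\mathcal G$, a run that is unfinished after round $T$ has $\sum_{t\le T}X_t\le W$. This proves Theorem~\ref{thm:upper}.\hfill$\blacksquare$

\medskip
For Corollary~\ref{cor:rate}, put $\kappa_T=H^{3/2}(1+\ln T/\sqrt n)$. Choose $\delta=1/T$ and $\eps^2=C'\kappa_T\Lambda\Delta/T$, with $C'$ a large absolute constant. Then $S,M,H\le T$, so $\iota\le9\ln T$ and $\kappa\le9\kappa_T$. For large enough $C$ and $C'$, the bound of Theorem~\ref{thm:upper} is at most $T$.

Let $\hat w$ be the point produced by the latest server update. On every run, $\norm{\nabla_0f(\hat w)}\le\eps/2$ and $f(\hat w)\le f(w^0)$. Smoothness in block $m$ gives $\norm{\nabla_mf(\hat w)}^2\le2L_m(f(\hat w)-\inf f)\le2L_m\Delta$. Since $\sum_mL_m\le\Lambda$, we obtain $\E\norm{\nabla f(\hat w)}^2\le\eps^2+2\Lambda\Delta/T$.\hfill$\blacksquare$

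\section{Lower Bound}\label{app:lower}

Symbols introduced here are local to this appendix. The instance depends only on the server and on client $m$, and we write $d=d_m$ and $L=L_m$. It has the form \eqref{eq:problem} with $F_m$ the identity map and $y_i=i$. We first build a normalized instance with $R$ stages, client variable $x$ and server variable $\omega$, both starting at zero.

\subsection{Construction}
\textbf{Client functions.}
Let $h(y)=\sqrt{1+\norm y^2}$ and $b=1/100$. Let $\chi:\R^d\to[0,1]$ be smooth and radial, equal to $1$ for $\norm y\le1$ and to $0$ for $\norm y\ge2$. Choose it with $\norm{\nabla\chi}\le2$ and with Hessian bounded by an absolute constant. The map $\psi(y)=\chi(y)y$ has norm at most $2$ and Jacobian norm at most $5$.

For $k\in[R+1]$, let $o_k=5ke_1$, and call the ball of radius $2$ around $o_k$ \emph{region $k$}. The regions are disjoint and avoid the origin. Independently for each $k$, choose $z_{k,1},\dots,z_{k,n}\in\R^d$, with mean $\bar z_k$, as follows.
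\begin{itemize}
\item Case A, $d<\sqrt n$. Put $z_{k,i}=0$ and $t_0=n/8$.
\item Case B, $d\ge\sqrt n$. Draw the $z_{k,i}$ independently from $\mathcal N(0,\frac{b^2n}dI)$, and condition on $\norm{\bar z_k}\le4b$ and $\max_i\norm{z_{k,i}}\le4b\sqrt n$. Put $t_0=nd/8$.
\end{itemize}
By Markov's inequality and Gaussian concentration, the conditioning event has probability at least $1-\frac1{16}-d^2e^{-9d/2}>\frac12$. Define
\[
q_{k,i}(x)=h(x-o_k)-\ip{z_{k,i}}{\psi(x-o_k)}-7k,\qquad q_k=\frac1n\sum_iq_{k,i},\qquad
G_k(x)=\chi\Big(\frac8b\big(\nabla h(x-o_k)-\bar z_k\big)\Big).
\]
Since $h$ is $1$-Lipschitz, $1\le q_k-q_{k+1}\le13$ everywhere. The \emph{gates} $G_k$ satisfy
\begin{align}
G_k(x)>0&\ \Longrightarrow\ \norm{\nabla h(x-o_k)-\bar z_k}<b/4\ \Longrightarrow\ \norm{x-o_k}<1,\label{eq:gate1}\\
\norm{\nabla q_k(x)}\le b/8&\ \Longrightarrow\ G_k(x)=1.\label{eq:gate2}
\end{align}
Both use the fact that $\norm{\nabla h(y)}<1/\sqrt2$ implies $\norm y<1$. For \eqref{eq:gate2}, the hypothesis gives $\norm{\nabla h(x-o_k)}\le b/8+20b$. Hence $\norm{x-o_k}<1$, and there $\nabla q_k(x)=\nabla h(x-o_k)-\bar z_k$.

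The first two derivatives of $G_k$ are bounded by absolute constants. Fix an absolute constant $\gamma_0\in(0,\frac12]$ with $\gamma_0\norm{\nabla G_k}\le b/16$.

\textbf{Server chain.}
Let $\omega=(\omega_1,\dots,\omega_R)$, with $\omega_k\in\R^r$ and $r=\lceil32\ln(8(B+1))\rceil$. Independently draw uniform unit vectors $\xi_k\in\R^r$ and uniform indices $i_k\in[n]$. Let $s:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, with $s'>0$ in between. Put
\[
\eta_k=\frac{\ip{\xi_k}{\omega_k}}{h(\omega_k)}\in(-1,1),\qquad \Pi_k=\prod_{j\le k}s(\eta_j),
\]
\begin{equation}\label{eq:hard}
f_i(\omega,x)=q_{1,i}(x)+\sum_{k=1}^R\Pi_k\,(q_{k+1,i}-q_{k,i})(x)-\gamma_0\sum_{k=1}^R\mathbf 1\{i=i_k\}G_k(x)\eta_k+\sum_{k=1}^R(\norm{\omega_k}^2-1)_+^3 .
\end{equation}
The first two terms form a convex combination of the $q_{k,i}$, and the gates have disjoint supports. So $f_i$ is continuously differentiable and $\bar L$-smooth in $x$, where $\bar L=C_1$ in Case A and $\bar L=C_1\sqrt n$ in Case B, for an absolute constant $C_1$. Also $f(0,0)=\sqrt{26}-7<0$ and $f\ge1-8b-\gamma_0-7(R+1)$. The gap is thus at most $14R$.

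\subsection{Exclude early stationary points}

\begin{lemma}\label{lem:nostat}
There is $\kappa_0>0$, independent of $r$ and of the random choices, such that $\norm{\nabla_\omega f}\ge\kappa_0$ whenever $\Pi_R=0$ and $\norm{\nabla_xf}\le b/16$.
\end{lemma}
\begin{proof}
We have $\nabla_{\omega_k}f=-\zeta_k\nabla\eta_k+6(\norm{\omega_k}^2-1)_+^2\omega_k$, where
\[
\zeta_k=\sum_{j\ge k}\frac{\partial\Pi_j}{\partial\eta_k}(q_j-q_{j+1})+\frac{\gamma_0}nG_k,\qquad
\nabla\eta_k=\frac{\xi_k}{h(\omega_k)}-\frac{\eta_k\omega_k}{h(\omega_k)^2}.
\]
Every term of $\zeta_k$ is nonnegative. Suppose that $\nabla_\omega f=0$ at a point satisfying the hypotheses. If $\zeta_k>0$, then $\omega_k=t\xi_k$ for some $t$ with $\zeta_k(1+t^2)^{-3/2}=6t(t^2-1)_+^2$. This forces $t>1$ and hence $\eta_k>1/2$.

Since $\Pi_R=0$, there is a first index $k$ with $\eta_k<1/2$. For this index $\zeta_k=0$. If $\eta_k>1/4$, then $\zeta_k\ge s'(\eta_k)>0$, a contradiction. Otherwise $\Pi_j=1$ for $j<k$ and $\Pi_j=0$ for $j\ge k$. The convex combination in \eqref{eq:hard} then averages to $q_k$, so $\norm{\nabla q_k(x)}\le b/8$. By \eqref{eq:gate2}, $\zeta_k\ge\gamma_0/n$, again a contradiction. Thus $\nabla_\omega f\ne0$.

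Uniformly in the other variables, $\norm{\nabla_xf}\to1$ as $\norm x\to\infty$, and $\norm{\nabla_\omega f}\to\infty$ as $\norm\omega\to\infty$. So the set of $(\omega,x,\bar z)$ that satisfy the hypotheses, $\norm{\nabla_\omega f}\le1$ and $\max_k\norm{\bar z_k}\le4b$ is compact. This gives $\kappa_0$. The average $f$ does not depend on the $i_k$. Both gradient norms depend on $(\omega,\xi)$ only through the numbers $\norm{\omega_k}$ and $\ip{\xi_k}{\omega_k}$, so $\kappa_0$ depends on neither $\xi$ nor $r$.
\end{proof}

Now set
\[
\sigma=\frac{16\eps\bar L}{bL},\qquad \lambda=\frac{16\eps\sigma}b,\qquad R=\Big\lfloor\frac\Delta{14\lambda}\Big\rfloor,\qquad a=\frac{2\eps}{\lambda\kappa_0},
\]
and use the sample losses $\lambda f_i(aw_0,w_m/\sigma)$. They are $L$-smooth in $w_m$, and the gap is at most $\Delta$. By Lemma~\ref{lem:nostat}, every $\eps$-stationary point has $\Pi_R>0$. If the constant $C$ of the theorem is large, then $R\ge1$ and $R=\Omega(L\Delta/(\bar L\eps^2))$. In both cases this gives
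\begin{equation}\label{eq:Rt}
Rt_0=\Omega\big((n+d\sqrt n)L\Delta/\eps^2\big).
\end{equation}
The scaling does not depend on the random choices, so we continue in normalized coordinates.

\subsection{Bound the success probability}
Let $T\le Rt_0/(16p_m)$. Client $m$ makes at most $2p_mT\le Rt_0/8$ uploads in expectation. Hence there is $k\in[R]$ such that region $k$ receives at most $t_0/8$ uploads in expectation. Fix this $k$. Let $E_1$ be the event that region $k$ receives more than $t_0$ uploads. Then $\PP(E_1)\le1/8$.

Define the \emph{null instance} by replacing $\eta_k$ with $0$ in \eqref{eq:hard}. Run the method on it with the same coins and activations. The pair $(\xi_k,i_k)$ is independent of this null run and of the vectors $z$, jointly.

Let $E_2$ be the event that some query or the output of the null run has $\eta_k\ge1/4$. The spherical cap bound gives $\PP(E_2)\le(B+1)e^{-r/32}\le1/8$.

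Let $E_3$ be the event that one of the first $\lfloor t_0\rfloor$ uploads $(i,x)$ of the null run in region $k$ has $i=i_k$ and $G_k(x)>0$. In Case A, $\PP(E_3)\le t_0/n=1/8$.

In Case B, fix all randomness except $i_k$ and the $z_{k,i}$. For the moment, give the $z_{k,i}$ their unconditioned Gaussian law. The null run depends on them only through one linear measurement $\ip{z_{k,i}}{\psi(x-o_k)}$ per upload in region $k$. Consider one of the first $\lfloor t_0\rfloor$ such uploads. It is determined by the earlier measurements. Given those, $\bar z_k$ is Gaussian with covariance $\frac{b^2}dQ$, where
\[
Q=\frac1n\sum_i(I-\mathsf P_i)
\]
and $\mathsf P_i$ projects onto the span of the vectors measured so far for sample $i$. Thus $0\preceq Q\preceq I$ and $\tr Q\ge d-t_0/n=7d/8$. A Gaussian vector $Y$ with this covariance and any mean satisfies
\[
\PP(\norm Y\le b/4)\le e^{d/2}\,\E e^{-8d\norm Y^2/b^2}\le e^{d/2}\det(I+16Q)^{-1/2}\le e^{d/2}17^{-7d/16}\le2^{-d},
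\]
where we used $\ln(1+16t)\ge t\ln17$ on $[0,1]$. By the first implication in \eqref{eq:gate1}, the upload has $G_k(x)>0$ with probability at most $2^{-d}$. Restoring the conditioning at most doubles this. Independently, $i=i_k$ has probability $1/n$. Hence $\PP(E_3)\le2t_02^{-d}/n=d2^{-d}/4\le1/8$.

The true and null instances give the same answer to any query with $\eta_k<1/4$ and $\mathbf 1\{i=i_k\}G_k(x)=0$. By \eqref{eq:gate1}, $G_k$ vanishes outside region $k$. So outside $E_1\cup E_2\cup E_3$, the two runs agree by induction over the queries. Their common output has $\eta_k<1/4$, hence $\Pi_R=0$, and it is not $\eps$-stationary. The success probability is therefore at most $3/8$. Together with \eqref{eq:Rt}, this proves Theorem~\ref{thm:lower}.\hfill$\blacksquare$

\begin{remark}
Algorithm~\ref{alg} does not escape this bound by exceeding the budget. On \eqref{eq:hard}, its server iterates $\omega_k$ stay on the lines $\R\xi_k$. Its number of queries is therefore finite, with a law that does not depend on $r$. It exceeds $B$ with probability tending to zero as $B\to\infty$.
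\end{remark}

\end{document}
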